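# Minimax prediction in the function-on-function linear model with curves observed on fixed windows: the limits of reconstruction and imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction in a function-on-function linear model from $n$ pairs of curves. All curves are recorded without noise on fixed subintervals. Only $N_X$ covariates and $N_Y$ responses, selected independently of the data, are complete. The slope is Hilbert–Schmidt and the kurtosis is bounded. The observed parts of the covariate and the response have bounded extrapolated eigenfunctions and eigenvalues of order $k^{-a}$ and $j^{-b}$.

We prove a minimax lower bound for prediction from a new incomplete covariate, and we build a predictor which attains it when $a\ge2$ or $b\ge3/2$. If moreover both curves can be perfectly reconstructed, $b<a+1$, and $n$ and $N_X$ are large enough, the rate is $N_Y^{-ab/(a+1)}$. In the same situation, regression imputation cannot beat $N_Y^{-a/(a+1)}$, and every rate-optimal linear reconstruction computed from the responses alone leaves a worst-case squared bias of order $N_Y^{1-b}$ in the regression function. Both are larger by a power of $N_Y$. When complete covariates are scarce, a further term couples the two curves.

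**Keywords.** Function-on-function regression, Partially observed curves, Minimax lower bound, Reconstruction, Imputation, Bias–variance trade-off.

## 1 Introduction

Linear regression of one curve on another is a basic tool of functional data analysis. With complete curves, its optimal rates are well understood (e.g. Crambes and Mas, 2013; Lian, 2015; Imaizumi and Kato, 2018). Yan and Yao (2026) obtain them for noisy measurements spread over the whole domain.

When entire parts of the curves are missing, these parts can be reconstructed from the observed ones (Kraus, 2015; Kneip and Liebl, 2020), possibly with the help of covariates (Ofner and Hörmann, 2023). Regression with a missing real response is treated by Crambes and Henchiri (2019) and Crambes et al. (2023a). Crambes et al. (2023b) let both curves be partially observed. They either reconstruct each incomplete response from its observed part, or replace it with a regression imputation. A comparison of two upper bounds leads them to favour reconstruction.

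Related questions have been studied outside functional data analysis. Risebrow and Berrett (2026) give minimax rates for well-conditioned linear models with missing covariates and unlabelled data. Surrogates for a missing response are used by Robins et al. (1994), Angelopoulos et al. (2023), Chen et al. (2026) and Su et al. (2026). The observed part of a response curve is such a surrogate, but it is infinite dimensional and its link to the missing part is an unknown, possibly unbounded operator. We know of no lower bound which accounts for learning this operator together with the corresponding one for the covariate.

Our aim is to find the best possible prediction error in the model of Crambes et al. (2023b), for noiseless curves, fixed windows and missingness independent of the data. Section 2 sets up the model. Section 3 gives the lower bound and a predictor which attains it outside a small range of the eigenvalue exponents. Section 4 gives the limits of imputation and of reconstruction. The proofs are in Section 5.

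## 2 The centered model and the observations

### 2.1 Partially observed covariate and response

Let $X$ and $Y$ be centered random elements of $\mathbb L^2([0,1])$ such that
$$Y=\Theta X+\epsilon, \tag{2.1}$$
where $\Theta$ is a Hilbert–Schmidt operator and $\epsilon$ is independent of $X$. Fix closed intervals $O_X,O_Y\subsetneq[0,1]$ of positive length. The restrictions $X^O$ and $Y^O$ of the curves to these windows are called fragments.

For $n$ independent copies $(X_i,Y_i)$, we observe all the fragments. We also observe the whole of $X_i$ for $i\in I_X$ and the whole of $Y_i$ for $i\in I_Y$. These sets are nonrandom, have sizes $N_X,N_Y\ge1$, and may overlap in any way.

A predictor $\widehat F$ is a function of the sample and of a new fragment $X^O_{new}$. Its risk is $\mathbb E\|\widehat F-\Theta X_{new}\|^2$.

### 2.2 Operatorial notation

A *linear variable* $W$ is the image of a generic pair $(X,Y)$ under a bounded operator with values in a separable Hilbert space. We put $\|W\|_P^2=\mathbb E\|W\|^2$, the operator being held fixed if it depends on the sample. The sum of the eigenvalues of the covariance of $W$ beyond the $d$-th is
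$$t_d(W)=\min_Q\|(I-Q)W\|_P^2,$$
where $Q$ ranges over orthogonal projections of rank at most $d$.

Let $V$ be a finite dimensional space of real linear variables, with orthonormal basis $(v_l)$. We write
$$\Pi_VW=\sum_l v_l\,\mathbb E(v_lW),\qquad e(W,V)=\|W-\Pi_VW\|_P^2 .$$
The least squares fit of $W$ on $V$, computed on a subsample, is denoted $\widehat\Pi_VW$. It is again a linear variable.

## 3 The model with partially observed covariate and response: Reconstructing $Y$ and correcting the fit

### 3.1 Curve reconstruction

Let $(\lambda_k,\phi_k)$ and $(\mu_j,\psi_j)$ be the eigenelements of the covariances of $X^O$ and $Y^O$, and let $\xi_k$ and $\eta_j$ be the standardized scores. Following Kneip and Liebl (2020), define the extrapolated eigenfunctions $\widetilde\phi_k=\lambda_k^{-1/2}\mathbb E(\xi_kX)$ and $\widetilde\psi_j=\mu_j^{-1/2}\mathbb E(\eta_jY)$. Then
$$X=\sum_k\sqrt{\lambda_k}\,\xi_k\widetilde\phi_k+Z_X,\qquad Y=\sum_j\sqrt{\mu_j}\,\eta_j\widetilde\psi_j+Z_Y, \tag{3.1}$$
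where $Z_X$ is uncorrelated with $X^O$, and $Z_Y$ with $Y^O$.

Reconstruction is called *perfect* when $Z_X=Z_Y=0$. The convergence of the reconstructed curves to the true ones, used in Crambes et al. (2023b, Section 3.4), requires this case. We allow nonzero errors as well.

We reconstruct the response by ridge regression, as in Kraus (2015). From $m$ complete responses, we compute $Y^\star=\widehat MY^O$, where
$$\widehat M=\arg\min_M\ \frac1m\sum_i\|Y_i-MY_i^O\|^2+J_0^{-b}\|M\|_{HS}^2 . \tag{3.2}$$
Here $J_0$ is a tuning parameter and $b$ is the exponent in (A.3) below.

### 3.2 Estimation and prediction

For a linear variable $W$, let $S_d(W)$ be the span of the real variables $\langle W,W_i\rangle$, where $W_i$ runs over $\lceil2d/c_0\rceil$ sample copies of $W$. The constant $c_0$ is given in Lemma 5.2. This is a randomized range finder (Halko et al., 2011), which we use in place of principal components.

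We split the sample into nine folds, sharing each observation pattern as evenly as possible. Every operation below has its own fold, and a fit uses all the units of that fold on which its variables are observed.

1. Put $V=S_K(X^O)$.
2. *Optional reduction by the response fragments.* Compute $G=\widehat\Pi_VY^O$ and replace $V$ with $S_{3D}(TG)$. Here $T=I$ if $b\ge2$. Otherwise $T=(\widehat C+J^{-b}I)^{-1/4}$, where $\widehat C$ is the empirical second moment operator of $Y^O$.
3. *Optional reduction by the complete covariates.* Compute $X^\star=\widehat\Pi_VX$ and replace $V$ with $S_k(X^\star)$.
4. Compute $Y^\star$ by (3.2), and put
$$\widetilde F=\widehat\Pi_VY^\star+\widehat\Pi_V(Y-Y^\star). \tag{3.3}$$

Every element of $V$ is a function of $X^O$, so $\widetilde F$ can be evaluated at the new fragment. The first term of (3.3) is a regression of reconstructed responses. The second corrects it on the complete responses, an idea taken from Robins et al. (1994) and Angelopoulos et al. (2023). Section 5.2 specifies the tuning, the steps to be used and a final truncation.

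### 3.3 Assumptions

Fix $a,b>1$ and a constant $A$, large enough in terms of $a$, $b$ and the windows. For $\tau_X,\tau_Y\in[0,1]$, let $\mathscr P$ be the set of laws satisfying (2.1) and the following conditions.

**(A.1)** $\|\Theta\|_{HS}\le A$, and $\mathbb EW^4\le A(\mathbb EW^2)^2$ for every real linear variable $W$.

**(A.2)** For all $k$, we have $A^{-1}k^{-a}\le\lambda_k\le Ak^{-a}$, $\ \lambda_k-\lambda_{k+1}\ge A^{-1}k^{-a-1}$ and $\|\widetilde\phi_k\|_\infty\le A$.

**(A.3)** For all $j$, we have $A^{-1}j^{-b}\le\mu_j\le Aj^{-b}$, $\ \mu_j-\mu_{j+1}\ge A^{-1}j^{-b-1}$ and $\|\widetilde\psi_j\|_\infty\le A$.

**(A.4)** $\mathbb E\|Z_X\|^2\le\tau_X^2$ and $\mathbb E\|Z_Y\|^2\le\tau_Y^2$.

The moment condition holds for Gaussian curves. Assumptions (A.2) and (A.3) are the spectral conditions of Crambes et al. (2023b), imposed on the two windows rather than on every subinterval. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $a$, $b$, $A$ and the windows.

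### 3.4 Minimax results

Let $\mathscr R=\inf_{\widehat F}\sup_{\mathscr P}\mathbb E\|\widehat F-\Theta X_{new}\|^2$. We set
$$\rho=\tau_Y^2+N_Y^{1-b},\qquad u=\frac{\rho}{N_Y},\qquad r=\max\Big\{a-1,\ \frac{(a+1)(b-1)}{b}\Big\},$$
$$\Phi_\alpha(v)=v^{a/(a+1)}+\min\big\{N_X^{-\alpha},\ v^{\alpha/(\alpha+1)}\big\},$$
and
$$\delta=\tau_X^2+\Phi_{a-1}(1/n)+\min\{\rho,\Phi_r(u)\}+\min\{\tau_Y^2,\Phi_{a-1}(u)\}. \tag{3.4}$$

**Theorem 3.1.** *Under (A.1)–(A.4), we have $\mathscr R\gtrsim\delta$, even if $\mathscr P$ is restricted to Gaussian laws. If moreover*
$$b\le\frac{a+1}{2}\quad\text{or}\quad b\ge\frac{2(a+1)}{a+2}, \tag{3.5}$$
*then $\mathscr R\asymp\delta$. Condition (3.5) holds whenever $a\ge2$ or $b\ge3/2$.*

**Corollary 3.2.** *Assume (3.5) and $\tau_X=\tau_Y=0$. If $b<a+1$, then*
$$\mathscr R\asymp n^{-\frac a{a+1}}+\min\big\{N_X^{1-a},\,n^{-\frac{a-1}a}\big\}+N_Y^{-\frac{ab}{a+1}}+\min\big\{N_X^{-r},\,N_Y^{-\frac{br}{r+1}}\big\}.$$
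*If $b\ge a+1$, the last two terms are replaced with $N_Y^{1-b}$.*

The first term is the usual complete-data rate, and the second is the cost of the incomplete covariate. The third shows that, given enough fragments, $N_Y$ complete responses do the work of $N_Y^b$ complete pairs.

The fourth term couples the two curves, and its exponent has a simple origin. Up to a squared error $J^{1-b}$, the response is the image of $Y^O$ under an operator of squared Hilbert–Schmidt norm of order $J$. The regression of $Y^O$ on $X^O$ can therefore point to $D$ directions which carry $\Theta X$ up to $J^{1-b}+JD^{-a-1}$. The best $J$ gives $D^{-(a+1)(b-1)/b}$. Table 1 shows the resulting regimes in an example.

**Table 1:** Minimax rates for $a=b=2$, $\tau_X=\tau_Y=0$ and $n\ge N_Y^{8/3}$.

| Complete covariates | Minimax rate |
|---|---|
| $N_X\le N_Y^{4/5}$ | $N_Y^{-6/5}$ |
| $N_Y^{4/5}\le N_X\le N_Y^{8/9}$ | $N_X^{-3/2}$ |
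| $N_X\ge N_Y^{8/9}$ | $N_Y^{-4/3}$ |

**Remark 3.3.** The lower bound remains valid for measurements on grids with independent noise, since these carry less information. In particular, the two entries of Table 1 in Crambes et al. (2023b) which are $o(n^{-a/(a+1)})$ cannot hold uniformly over $\mathscr P$.

**Remark 3.4.** By discarding data, the upper bound extends to individual windows which contain $O_X$ and $O_Y$ and are independent of the curves. It does not cover grids or covariate-dependent missingness, and its tuning uses the parameters of the class. If (3.5) fails, it holds with $a-1$ in place of $r$, and we leave the exact rate open.

## 4 The model with partially observed covariate and response: Imputing $Y$ or only reconstructing $Y$

### 4.1 Regression imputation

The imputation method of Crambes et al. (2023b, Section 4) discards the fragments of the incomplete responses. The next result covers every method which does so.

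**Theorem 4.1.** *Under (A.1)–(A.4), the minimax risk over predictors which do not use $(Y_i^O)_{i\notin I_Y}$ is of order $\tau_X^2+\Phi_{a-1}(1/N_Y)$.*

### 4.2 Reconstruction without correction

A *reconstruction rule* is a bounded operator $\widehat M:\mathbb L^2(O_Y)\to\mathbb L^2([0,1])$ computed in any way from the response data alone. Given $\widehat M$, the regression function of a new reconstructed response is $\widehat M(\Theta X)^O$. We define
$$\mathscr E(\widehat M)=\sup_{\mathscr P}\mathbb E\|\widehat MY^O_{new}-Y_{new}\|^2,\qquad \mathscr B(\widehat M)=\sup_{\mathscr P}\mathbb E\|\widehat M(\Theta X_{new})^O-\Theta X_{new}\|^2 .$$
Thus $\mathscr B$ is the error which remains when the regression step is carried out exactly. Since $\epsilon_{new}$ is centered and independent of the rest, $\mathscr B\le\mathscr E$.

It is classical that filling in a variable without the covariates can bias a later regression (Meng, 1994). Here the bias persists under perfect reconstruction, for every rule with the optimal reconstruction rate.

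**Theorem 4.2.** *Under (A.1)–(A.4), we have $\inf_{\widehat M}\mathscr E(\widehat M)\asymp\rho$. For every $\kappa\ge1$ and every reconstruction rule,*
$$\mathscr E(\widehat M)\le\kappa\rho\quad\Longrightarrow\quad\mathscr B(\widehat M)\gtrsim\kappa^{1-b}\rho .$$

**Remark 4.3.** In the setting of Corollary 3.2, take $b<a+1$, $n\ge N_Y^b$ and $N_X\ge N_Y^{ab/(a^2-1)}$. The minimax risk, the limit of imputation and the squared bias of a rate-optimal reconstruction are respectively of order
$$N_Y^{-ab/(a+1)},\qquad N_Y^{-a/(a+1)},\qquad N_Y^{1-b}.$$
For $a=b=2$, the exponents are $4/3$, $2/3$ and $1$. The third quantity exceeds the second when $b<2-1/(a+1)$. Hence the preference for reconstruction in Crambes et al. (2023b, Remark 4.3) does not extend to all $(a,b)$ in our setting.

## 5 Proofs

### 5.1 Proof of the lower bound in Theorem 3.1

Under perfect reconstruction, the missing part of a complete curve is a noiseless function of its fragment. We therefore use the integration by parts behind the van Trees inequality (Gill and Levit, 1995) along a direction which leaves the data unchanged.

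Let $\pi_s$ be the density $s^{-1}\cos^2(\pi x/(2s))$ on $[-s,s]$. Its Fisher information is $\pi^2/s^2$.

**Lemma 5.1.** *Let $\zeta$ be a finite vector with independent coordinates, whose densities $p_j$ are standard normal or of the form $\pi_s$, with Fisher informations $\mathcal I_j$. Let $\mathcal D$ be independent of $\zeta$. Let the matrix $\Lambda$ and the vector $w$ be functions of $\mathcal D$, with $\Lambda w=0$, $w_l=1$ and $\mathbb E|w|^2<\infty$. Put $\Sigma=\sum_jw_j(\log p_j)'(\zeta_j)$. Every square integrable function $\widehat\zeta$ of $(\mathcal D,\Lambda\zeta)$ satisfies*
$$\mathbb E[(\widehat\zeta-\zeta_l)\Sigma]=1,\qquad\mathbb E(\widehat\zeta-\zeta_l)^2\ge\Big(\sum_j\mathcal I_j\,\mathbb Ew_j^2\Big)^{-1}.$$

*Proof.* Fix $\mathcal D$ and let $p=\prod_jp_j$, so that $\Sigma p=\partial_wp$. The function $\widehat\zeta$ is constant on lines parallel to $w$, so $\int\widehat\zeta\,\partial_wp=0$. Also $\int\zeta_l\,\partial_wp=-1$. This gives the identity, and the Cauchy–Schwarz inequality gives the bound. ∎

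Let $H$ be a standard Gaussian matrix with $m$ rows and $m'\ge2m+1$ columns, and let $H^+$ be its pseudo-inverse. The inverse Wishart formula gives $\mathbb E(HH^\top)^{-1}=I/(m'-m-1)$. Hence, for $h$ independent of $H$,
$$HH^+h=h,\qquad\mathbb E|H^+h|^2\le\mathbb E|h|^2/m. \tag{5.1}$$

**The models.** Let $(\phi_k)$ and $(\psi_j)$ be the sine bases of the windows, extended by zero. Let $g_X$ and $g_Y$ be continuous functions of norm one which vanish on $O_X$ and $O_Y$ respectively. Each of $(\xi_k)$ and $(\eta_j)$ is a sequence of independent standard normal variables. Put
$$X^0=\sum_kk^{-a/2}\xi_k\phi_k,\qquad Y^0=\sum_jj^{-b/2}\eta_j\psi_j,\qquad f=\sum_{l\le d}\vartheta_l\xi_l,\qquad y=\sum_{j\in B}\omega_j\eta_j .$$
Here $B=\{1,3,\dots,4N_Y+1\}$, $|\omega_j|\le N_Y^{-b/2}$ and $|\vartheta_l|\le s$, with $ds^2\le d^{-\alpha}$ for an exponent $\alpha>0$.

We use two covariates.

**(X1)** $X=X^0$, with $\alpha\ge a$. Then $f$ is a linear form in $X$ of squared norm $\sum_ll^a\vartheta_l^2\le1$.

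**(X2)** $X=X^0+fg_X$, with $\alpha\ge a-1$ and $d\ge2N_X+2$. Then $f=\langle X,g_X\rangle$. For $l\le d$, the function $\widetilde\phi_l=\phi_l+l^{a/2}\vartheta_lg_X$ is bounded, since $d^as^2\le1$.

In both cases (A.2) holds and $Z_X=0$. We combine them with three responses.

**(Y1)** $Y=Y^0+f\psi_1$, with $(\eta_j)$ independent of $(\xi_k)$. Then $\Theta X=f\psi_1$ and $Z_Y=0$. Only the first eigenvalue is changed, to $1+|\vartheta|^2\le2$. In this model we write $z=\eta_1$.

**(Y2)** $Y=Y^0+(f+y+\sigma z)g_Y$, where $(\xi_k)$, $(\eta_j)$ and the standard normal variable $z$ are independent. We take $\sigma^2=\tau_Y^2/2>0$ and require $ds^2\le\sigma^2$. Then $\Theta X=fg_Y$, and $Z_Y=(f+\sigma z)g_Y$ satisfies (A.4). For $j\in B$, the function $\widetilde\psi_j=\psi_j+j^{b/2}\omega_jg_Y$ is bounded.

**(Y3)** $Y=Y^0+(f+y)g_Y$, where the scores of the two curves are now linked. Put $J=\lceil d^{\max\{1,(a+1)/b\}}\rceil$. Choose disjoint sets $B_1,\dots,B_d$, each made of $q=\lfloor J/d\rfloor$ even integers in $(2J,4J]$. Define
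$$\xi_l=q^{-1/2}\sum_{j\in B_l}\eta_j\qquad(l\le d),$$
and take the other $\xi_k$ independent of $(\eta_j)$. We require
$$\alpha\ge\alpha_0:=(b-1)\max\{1,(a+1)/b\},$$
so that $ds^2\lesssim J^{1-b}$.

In (Y3), $f$ is a function of $Y^O$, so $Z_Y=0$. For $j\in B_l$, we have $\widetilde\psi_j=\psi_j+j^{b/2}q^{-1/2}\vartheta_lg_Y$. This is bounded because $j^bs^2/q\lesssim J^{b-1}ds^2\lesssim1$. Finally,
$$\Theta X=\mathbb E(Y\mid X)=fg_Y+\sum_{l\le d}\xi_l\,q^{-1/2}\sum_{j\in B_l}j^{-b/2}\psi_j .$$
The last sum is the image of $X$ under an operator of squared Hilbert–Schmidt norm at most $d^{a+1}J^{-b}\le1$.

All these laws are Gaussian, so $Y-\mathbb E(Y\mid X)$ is independent of $X$. They therefore belong to $\mathscr P$.

**The Bayes risk.** Let $g=\psi_1$ in (Y1) and $g=g_Y$ otherwise, so that $\langle\Theta X,g\rangle=f$. The law of $X^O_{new}$ is the same in all the models. Hence
$$\widehat\vartheta_l=\mathbb E\big(\langle\widehat F,g\rangle\,\xi_{new,l}\mid\text{sample}\big)$$
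is a statistic. By Bessel's inequality, the risk of $\widehat F$ is at least $\sum_{l\le d}\mathbb E(\widehat\vartheta_l-\vartheta_l)^2$.

Give the $\vartheta_l$ and the $\omega_j$ independent priors $\pi_s$ and $\pi_{N_Y^{-b/2}}$, and let $\zeta=(\vartheta,\omega,z_1,\dots,z_n)$. Let $\mathcal D$ collect all the scores $\xi_{ik}$ and $\eta_{ij}$, except the $\eta_{i1}$ in (Y1). The sample is determined by $\mathcal D$ and by the following linear forms in $\zeta$:

- $f_i$ for $i\in I_X$, in (X2);
- $f_i+z_i$ for $i\le n$, in (Y1);
- $f_i+y_i+\sigma z_i$ for $i\in I_Y$, in (Y2), and the same with $\sigma=0$ in (Y3).

Fix $l\le d$. We build $w=(w^\vartheta,w^\omega,w^z)$ in the kernel of these forms, with $w^\vartheta_l=1$. Unspecified coordinates are zero.

In (X2), the other coordinates of $w^\vartheta$ are $-\Xi^+(\xi_{il})_{i\in I_X}$, where $\Xi=(\xi_{ik})_{i\in I_X,\,k\le d,\,k\ne l}$. By (5.1), $\mathbb E|w^\vartheta|^2\le2$. The change of $f_i$ along $w$ is $h_i=\sum_kw^\vartheta_k\xi_{ik}$. In (X2) it vanishes for $i\in I_X$. In all other cases $(\xi_{ik})_k$ is independent of $w^\vartheta$, so $\mathbb Eh_i^2\le2$.

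It remains to cancel $h_i$ in the responses.

- In (Y1), take $w_i^z=-h_i$ for all $i$. This adds at most $2n$ to $\sum_j\mathcal I_j\mathbb Ew_j^2$.
- In (Y3), take $w^\omega=-H^+(h_i)_{i\in I_Y}$ with $H=(\eta_{ij})_{i\in I_Y,\,j\in B}$. This matrix is independent of the $\xi_{ik}$, so by (5.1) this adds at most $2\pi^2N_Y^b$.
- In (Y2), take the cheaper of the previous choice and $w_i^z=-h_i/\sigma$ for $i\in I_Y$. The latter adds at most $2N_Y/\sigma^2$.

Put $v=1/n$ in (Y1), $v=u$ in (Y2) and $v=N_Y^{-b}$ in (Y3). Lemma 5.1 gives
$$\mathscr R\gtrsim\frac{d}{s^{-2}+v^{-1}}\ge\frac12\min\{ds^2,dv\}. \tag{5.2}$$

**Choice of the parameters.** Take $d=\lceil v^{-1/(\alpha+1)}\rceil$ in (X1), and add $2N_X+2$ to it in (X2). Then $dv\ge d^{-\alpha}$, and
$$d^{-\alpha}\asymp v^{\alpha/(\alpha+1)}\ \text{ in (X1)},\qquad d^{-\alpha}\asymp\min\{N_X^{-\alpha},v^{\alpha/(\alpha+1)}\}\ \text{ in (X2)}.$$
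We take $s$ as large as the constraints allow.

First use (X1) with $\alpha=a$ and (X2) with $\alpha=a-1$. With (Y1), inequality (5.2) gives $\mathscr R\gtrsim\Phi_{a-1}(1/n)$. With (Y2), it gives $\mathscr R\gtrsim\min\{\tau_Y^2,\Phi_{a-1}(u)\}$.

Now use (Y3). If $b<a+1$, then $\alpha_0=(a+1)(b-1)/b<a$, and we take (X1) with $\alpha=a$ and (X2) with $\alpha=r$. If $b\ge a+1$, we take (X1) with $\alpha=\alpha_0=b-1$. In both cases,
$$\mathscr R\gtrsim\min\{N_Y^{1-b},\Phi_r(N_Y^{-b})\}.$$
When $\tau_Y^2\le N_Y^{1-b}$, this has the order of the third term of (3.4). Otherwise that term is dominated by the fourth, since $\rho\le2\tau_Y^2$ and $\Phi_r(u)\lesssim\Phi_{a-1}(u)$.

Finally, take $X=X^0+\tau_Xzg_X$ and $Y=Y^0+\tau_Xz\psi_1$, with $X^0$, $Y^0$ and $z$ independent. This law is in $\mathscr P$. Since $z_{new}$ is independent of all that is observed, $\mathscr R\ge\tau_X^2$. ∎

### 5.2 Proof of the upper bound in Theorem 3.1

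Expanding the norm in a basis, (A.1) and the Cauchy–Schwarz inequality give $\mathbb E\|W\|^4\le A\|W\|_P^4$ for every linear variable.

Let $L_d=\sum_{k\le d}\langle\cdot,\phi_k\rangle\widetilde\phi_k$ and $M_d=\sum_{j\le d}\langle\cdot,\psi_j\rangle\widetilde\psi_j$. Their squared Hilbert–Schmidt norms are at most $A^2d$. By (3.1),
$$t_d(X)\le\|X-L_dX^O\|_P^2\lesssim d^{1-a}+\tau_X^2,\qquad\|Y-M_dY^O\|_P^2\lesssim d^{1-b}+\tau_Y^2 . \tag{5.3}$$

The next lemma is a standard use of the small-ball method (Koltchinskii and Mendelson, 2015).

**Lemma 5.2.** *Put $c_0=2^{-15}A^{-2}$. Let $W$ be a linear variable whose covariance $C$ has nonzero eigenvalues $\nu_j$. Let $\widehat C$ be the empirical second moment operator of $m$ copies, and let $\nu\ge0$ satisfy $\sum_j\nu_j/(\nu_j+\nu)\le c_0m$. With probability at least $1-e^{-c_0m}$,*
$$\langle h,\widehat Ch\rangle\ge c_0\langle h,Ch\rangle\quad\text{whenever}\quad\langle h,Ch\rangle\ge\nu\|h\|^2 .$$
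*On this event, $\widehat C+\nu I\succeq c_0(C+\nu I)$.*

*Proof.* We may work on the closure of the range of $C$. Consider the $h$ with $\langle h,Ch\rangle=1$ and $\nu\|h\|^2\le1$, and put $\chi(x)=\min\{x^2,1\}$. The Paley–Zygmund inequality gives $\mathbb E\chi(\langle h,W\rangle)\ge1/(8A)$. By symmetrization and contraction, with random signs $\varepsilon_i$,
$$\mathbb E\sup_h\Big(\mathbb E\chi(\langle h,W\rangle)-\frac1m\sum_i\chi(\langle h,W_i\rangle)\Big)\le4\sqrt2\,\mathbb E\Big\|(C+\nu I)^{-1/2}\frac1m\sum_i\varepsilon_iW_i\Big\|\le4\sqrt{2c_0}=\frac1{32A}.$$
By the bounded differences inequality, the supremum is at most $1/(16A)$ with the stated probability. Then $\langle h,\widehat Ch\rangle\ge1/(16A)\ge c_0$.

For the last assertion, every $h$ not covered by the first one satisfies $\nu\|h\|^2\ge\frac12\langle h,(C+\nu I)h\rangle$. ∎

Part (ii) below is a bound on random sections of an ellipsoid, of the kind studied by Hinrichs et al. (2021).

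**Lemma 5.3.**

*(i) If $\dim V\le c_0m$, there is an event of probability at least $1-e^{-c_0m}$ on which the fit on $m$ units is unique and commutes with bounded operators applied to $W$. Moreover, with $\mathbb 1$ the indicator of this event,*
$$\mathbb E\big(\mathbb 1\,\|\widehat\Pi_VW-\Pi_VW\|_P^2\big)\lesssim\frac{\dim V}{m}\,e(W,V).$$

*(ii) With probability at least $1-e^{-2d}$, every Hilbert–Schmidt operator $\Lambda$ satisfies*
$$e(\Lambda W,S_d(W))\le\|\Lambda\|_{HS}^2\,t_d(W)/d .$$

*Proof.* (i) Let $\mathbf v$ be the vector of an orthonormal basis of $V$. By Lemma 5.2 with $\nu=0$, its empirical Gram matrix is at least $c_0I$. With $R=W-\Pi_VW$, the squared error is then at most $c_0^{-2}\|m^{-1}\sum_i\mathbf v_i\otimes R_i\|_{HS}^2$. The summands are centered, and $\mathbb E|\mathbf v|^2\|R\|^2\le A\dim V\,\|R\|_P^2$.

(ii) Take $\nu=t_d(W)/d$, so that $\sum_j\nu_j/(\nu_j+\nu)\le2d$. By Lemma 5.2, every $h$ orthogonal to the sampled $W_i$ satisfies $\langle h,Ch\rangle\le\nu\|h\|^2$. Let $Q$ project on the span of the $W_i$. Then $\|\Lambda(I-Q)W\|_P^2\le\nu\|\Lambda\|_{HS}^2$, and the coordinates of $\Lambda QW$ lie in $S_d(W)$. ∎

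From now on, $\gamma>0$ is a small constant.

**Lemma 5.4.** *If $J_0=\lfloor\gamma N_Y\rfloor\ge1$ and $m\ge N_Y/10$, the rule (3.2) satisfies $\mathbb E\|Y-Y^\star\|_P^2\lesssim\rho$.*

*Proof.* Let $\nu=J_0^{-b}$, and let $\Omega$ be the value of the criterion in (3.2) at $M_{J_0}$. By (5.3) and the moment bound, $\mathbb E\Omega^2\lesssim\rho^2$. The criterion at $\widehat M$ is at most $\Omega$, so $\Lambda=\widehat M-M_{J_0}$ satisfies
$$\operatorname{tr}\Lambda(\widehat C+\nu I)\Lambda^*\le4\Omega,$$
where $\widehat C$ is computed from the $m$ fragments $Y_i^O$.

Since $\sum_j\mu_j/(\mu_j+\nu)\lesssim J_0$, Lemma 5.2 applies. On its event, $\|\Lambda Y^O\|_P^2\le4\Omega/c_0$. Off this event, $\|\Lambda Y^O\|_P^2\lesssim\Omega/\nu$, which contributes at most a multiple of $\rho J_0^be^{-c_0m/2}\lesssim\rho$ to the expectation. We conclude with (5.3). ∎

**Tuning.** The zero predictor has bounded risk, so we may assume that $\delta$ is below a small constant. By (3.4), one of three cases occurs.

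- (a) $\delta\ge\rho$.
- (b) $\Phi_{a-1}(u)\le\delta<\rho$.
- (c) $\Phi_r(u)+\tau_Y^2\le\delta<\min\{\rho,\Phi_{a-1}(u)\}$.

In case (c), necessarily $r>a-1$, that is, $b>(a+1)/2$. We take
$$K=\lfloor\gamma\delta^{-1/(a-1)}\rfloor,\quad D=\lfloor\gamma\delta^{-1/r}\rfloor,\quad k=\lfloor\gamma\delta^{-1/a}\rfloor,\quad J=\lfloor\gamma\delta^{-1/(b-1)}\rfloor,\quad J_0=\lfloor\gamma N_Y\rfloor .$$

We attach to $V$ a size $\Delta$, equal to $\delta^{-1/(a-1)}$, $\delta^{-1/r}$ or $\delta^{-1/a}$ after Step 1, 2 or 3 respectively. Thus $\dim V\le7\gamma\Delta/c_0$. Step 2 is run if and only if we are in case (c) and $\delta^{-1/(a-1)}>N_X$. Step 3 is run if and only if the size at that point is at most $N_X$. In case (a), the second term of (3.3) is omitted.

The inequality $\delta\ge\Phi_\alpha(v)$ implies
$$v\,\delta^{-1/a}\le\delta,\qquad\text{and}\qquad\delta^{-1/\alpha}\le N_X\ \text{ or }\ v\,\delta^{-1/\alpha}\le\delta. \tag{5.4}$$
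Apply this with $(\alpha,v)=(a-1,1/n)$, and also with $(a-1,u)$ in case (b) and $(r,u)$ in case (c). It shows that $\delta^{-1/(a-1)}\le n$, and that the final size satisfies
$$\Delta/n\le\delta\ \text{ in all cases},\qquad\Delta u\le\delta\ \text{ in cases (b) and (c)}. \tag{5.5}$$
The last inequality gives $\Delta\le N_Y\delta/\rho\le N_Y$. In case (a), we have $N_Y\ge\delta^{-1/(b-1)}$.

For $\gamma$ small, the folds are therefore large enough for Lemmas 5.3 and 5.4. The operator $T$ is dealt with in Step 2 below. Each event that we use fails with probability at most $\exp(-c\delta^{-c})$, for some $c>0$. We write $\mathbb E_*$ for the expectation restricted to the events used so far. Each lemma is applied conditionally on the earlier folds.

We now show that each of Steps 1 to 3 ends with
$$\mathbb E_*\,e(\Theta X,V)\lesssim\delta. \tag{5.6}$$
We often use $e(W,V)\le2e(W',V)+2\|W-W'\|_P^2$ and $\Pi_V\epsilon=0$.

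**Step 1.** We have $t_K(X^O)\lesssim K^{1-a}$. Lemma 5.3(ii) with $\Lambda=L_K$, together with (5.3), gives $e(X,V)\lesssim K^{1-a}+\tau_X^2\lesssim\delta$. Since $\Theta$ is bounded, (5.6) follows.

**Step 2.** When this step is run, (5.4) gives $n\ge\delta^{-a/(a-1)}$, so $K/n\le\delta$. By (3.5),
$$b\ge\max\Big\{\frac{a+1}2,\frac{2(a+1)}{a+2}\Big\}\ge2-\frac1a ,$$
where we use the first entry if $a\ge2$ and the second if $a<2$. Hence $1/(b-1)\le a/(a-1)$ and $J\le\gamma n$. We also have $J^b\asymp D^{a+1}$ and $J^{1-b}\asymp\delta$.

Put $p=0$ if $b\ge2$, and $p=b/2$ otherwise. We claim that
$$\|T\|^2\le J^p,\qquad\mathbb E\|M_JT^{-1}\|_{HS}^2\lesssim J^{1-p},\qquad t_D(TY^O)\lesssim DJ^{p-1}, \tag{5.7}$$
the last bound holding on the event of Lemma 5.2 when $b<2$.

If $b\ge2$, the first two bounds are immediate. The third follows from $t_D(Y^O)\lesssim D^{1-b}$ and $J\lesssim D^b$, which holds because $a+1<2b\le b^2$.

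If $b<2$, let $C$ be the covariance of $Y^O$ and $\nu=J^{-b}$. The first bound is clear. Operator concavity of the square root gives $\mathbb ET^{-2}\preceq(C+\nu I)^{1/2}$, so
$$\mathbb E\|M_JT^{-1}\|_{HS}^2\le A^2\sum_{j\le J}(\mu_j+\nu)^{1/2}\lesssim J^{1-b/2}.$$
As $J\le\gamma n$, Lemma 5.2 and operator monotonicity give $T^2\preceq c_0^{-1/2}(C+\nu I)^{-1/2}$. Therefore
$$t_D(TY^O)\le\operatorname{tr}(T^2C)\lesssim\sum_j\mu_j(\mu_j+\nu)^{-1/2}\lesssim J^{1-b/2}.$$
This proves the third bound, because $J^{2-b}\lesssim D$ when $b\ge2(a+1)/(a+2)$.

Next, $M_JG=\widehat\Pi_V(M_JY^O)$, and
$$M_JG-\Theta X=(\widehat\Pi_V-\Pi_V)(M_JY^O)+\Pi_V(M_JY^O-Y)+(\Pi_V\Theta X-\Theta X).$$
Lemma 5.3(i), (5.3) and Step 1 give
$$\mathbb E_*\|M_JG-\Theta X\|_P^2\lesssim K/n+J^{1-b}+\tau_Y^2+\delta\lesssim\delta. \tag{5.8}$$

Since $\tau_X^2\le\delta\le D^{1-a}$, the eigenvalue of rank $2D+1$ of the covariance of $X$ is at most $t_D(X)/D\lesssim D^{-a}$. As $\Theta$ is Hilbert–Schmidt, removing the first $2D$ principal components of $X$ shows that
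$$t_{2D}(T(\Theta X)^O)\lesssim J^pD^{-a}.$$
Let $Q$ project on the span of the first $2D$ eigenfunctions of $T(\Theta X)^O$ and the first $D$ of $TY^O$. We have $(I-Q)TG=\widehat\Pi_V((I-Q)TY^O)$. Conditionally on $T$, Lemma 5.3(i) and $\Pi_V\epsilon=0$ yield
$$\mathbb E_*\,t_{3D}(TG)\lesssim t_{2D}(T(\Theta X)^O)+\frac Kn\,t_D(TY^O)\lesssim J^pD^{-a}+\delta DJ^{p-1}.$$
We apply Lemma 5.3(ii) with $W=TG$ and $\Lambda=M_JT^{-1}$, and average over $T$ using (5.7):
$$\mathbb E_*\,e\big(M_JG,S_{3D}(TG)\big)\lesssim JD^{-a-1}+\delta\lesssim\delta .$$
With (5.8), this proves (5.6) for the new space.

**Step 3.** We have $\Theta X^\star=\widehat\Pi_V(\Theta X)$, so Lemma 5.3(i) and (5.6) give $\mathbb E_*\|\Theta X^\star-\Theta X\|_P^2\lesssim\delta$. Apply the same lemma to $(I-Q)X$, where $Q$ projects on the first $k$ eigenfunctions of $X$. This gives $\mathbb E_*t_k(X^\star)\lesssim t_k(X)$. By Lemma 5.3(ii) with $\Lambda=\Theta$,
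$$\mathbb E_*\,e(\Theta X^\star,S_k(X^\star))\lesssim t_k(X)/k\lesssim k^{-a}+\tau_X^2\lesssim\delta .$$
Hence (5.6) is preserved.

**Step 4.** Note that $\Pi_VY^\star+\Pi_V(Y-Y^\star)=\Pi_V\Theta X$. In cases (b) and (c), Lemmas 5.3(i) and 5.4 give
$$\mathbb E_*\|\widetilde F-\Pi_V\Theta X\|_P^2\lesssim\frac\Delta n+\frac{\Delta\rho}{N_Y}.$$
In case (a), the right-hand side is replaced with $\Delta/n+\rho$. By (5.5) and (5.6), we get $\mathbb E_*\|\widetilde F-\Theta X\|_P^2\lesssim\delta$ in all cases.

Finally, let $\widehat F$ be the projection of $\widetilde F(X^O_{new})$ on the ball of radius $\delta^{-1/2}$. This projection is 1-Lipschitz, and it moves $\Theta X$ by at most $\delta\,\mathbb E\|\Theta X\|^4\lesssim\delta$ in mean square. The exceptional events contribute at most a multiple of $\delta^{-1}\exp(-c\delta^{-c})\lesssim\delta$. Thus $\mathscr R\lesssim\delta$.

Condition (3.5) was used only in case (c). That case does not occur when $r$ is replaced with $a-1$, as stated in Remark 3.4. ∎

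### 5.3 Proof of Corollary 3.2

Here $\rho=N_Y^{1-b}$ and $u=N_Y^{-b}$. If $b<a+1$, both $a$ and $r$ exceed $b-1$, so $\Phi_r(u)\le2\rho$. If $b\ge a+1$, then $\Phi_r(u)\ge u^{a/(a+1)}\ge\rho$. It remains to substitute in (3.4). ∎

### 5.4 Proof of Theorem 4.1

For these predictors, the forms $f_i+z_i$ of model (Y1) are available only for $i\in I_Y$. Hence (5.2) holds with $v=1/N_Y$, which gives the lower bound $\Phi_{a-1}(1/N_Y)$. The bound $\tau_X^2$ is unchanged.

For the upper bound, follow case (b) of Section 5.2 with $Y^\star=0$, $\rho=1$ and $\delta=\tau_X^2+\Phi_{a-1}(1/N_Y)$. No incomplete response is used. ∎

### 5.5 Proof of Theorem 4.2

We first prove the implication. Deriving a bias bound from an information inequality is classical; see Derumigny and Schmidt-Hieber (2023).

Take $X=X^0$ and $Y=Y^0+\tau_Y\xi_1g_Y$, with $X^0$ and $Y^0$ independent. Then $(\Theta X)^O=0$, so $\mathscr B\ge\tau_Y^2$ for every rule. This settles the case $\tau_Y^2\ge N_Y^{1-b}$. In the other case, the hypothesis gives $N_Y^b\mathscr E\le2\kappa N_Y$.

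Put $J=\lceil8\pi^2\kappa N_Y\rceil$ and $B'=\{2,4,\dots,2J\}$. With $y$ as in Section 5.1, let
$$X=X^0,\qquad Y=Y^0+\Big(y+\sum_{j\in B'}\vartheta_j\eta_j\Big)g_Y,\qquad\xi_1=\sum_{j\in B'}c_j\eta_j .$$
Here $|\vartheta_j|\le J^{-b/2}$, the vector $c$ has norm one, and the other $\xi_k$ are independent of $(\eta_j)$. The $\widetilde\psi_j$ are bounded and $Z_Y=0$. Moreover,
$$\Theta X=\xi_1\sum_{j\in B'}c_j\big(j^{-b/2}\psi_j+\vartheta_jg_Y\big),$$
so $\|\Theta\|_{HS}^2\le2$. These laws belong to $\mathscr P$.

Define $\widehat\vartheta_j=j^{-b/2}\langle\widehat M\psi_j,g_Y\rangle$ and $\beta_j=\mathbb E(\widehat\vartheta_j-\vartheta_j\mid\vartheta,\omega)$. Taking components along $g_Y$, we get, for all values of the parameters,
$$\mathscr E\ge\sum_{j\in B'}\mathbb E(\widehat\vartheta_j-\vartheta_j)^2,\qquad\mathscr B\ge\Big(\sum_{j\in B'}c_j\beta_j\Big)^2 .$$
The law of the response data does not depend on $c$, so neither does $\beta$. Maximizing over $c$ gives $\mathscr B\ge\sum_j\beta_j^2$.

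Now give the $\vartheta_j$ the prior $\pi_{J^{-b/2}}$ and the $\omega_j$ the prior of Section 5.1. Fix $j\in B'$. In Lemma 5.1, let $w$ have coordinate one on $\vartheta_j$, zero on the rest of $\vartheta$, and $w^\omega=-H^+(\eta_{ij})_{i\in I_Y}$, with $H$ as in Section 5.1.

Then $\Sigma=\Sigma'+\Sigma''$, where $\Sigma'$ is a function of $\vartheta_j$ with variance $\pi^2J^b$, and $\mathbb E\Sigma''^2\le\pi^2N_Y^b$ by (5.1). The identity of the lemma reads
$$1=\mathbb E(\beta_j\Sigma')+\mathbb E\big((\widehat\vartheta_j-\vartheta_j)\Sigma''\big).$$
Applying the Cauchy–Schwarz inequality, squaring and summing over $B'$, we obtain
$$J\le2\pi^2\big(J^b\mathscr B+N_Y^b\mathscr E\big)\le2\pi^2J^b\mathscr B+J/2 .$$
Hence $\mathscr B\ge J^{1-b}/(4\pi^2)\gtrsim\kappa^{1-b}\rho$.

With $\kappa=1$ and $\mathscr B\le\mathscr E$, the implication shows that $\mathscr E\gtrsim\rho$ for every rule. Lemma 5.4 provides a rule with $\mathscr E\lesssim\rho$, and the zero operator does so when $\gamma N_Y<1$. ∎
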